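\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{\mathbf{Var}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{\mathsf{d}}
\newcommand{\BESQ}{\mathrm{BESQ}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Estimation in the CKLS model from finitely many time averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $dr_t=(a-br_t)dt+\sigma r_t^\beta dW_t$, where $\beta\in(\frac12,1)$ is known and $(a,b,\sigma)$ ranges over a compact subset of $(0,\infty)^3$ with nonempty interior. Suppose that we are given the exact values of $m\ge2$ time averages $T^{-1}\int_0^Tf_j(r_t)\,dt$, $T\ge1$. If the functions $f_j$ are chosen in advance, we prove that the minimax error for each of $a$, $b$, $\sigma$ is at least $c\,m^{-1/2}(\log m)^{-3/2}$. The functions need only be locally integrable, and $c$ depends neither on them nor on $T$. Explicit averages give the rate $m^{-1/2}$ for $\sigma$ and $m^{-1/2}+T^{-1/2}$ for $(a,b)$. In contrast, two averages determine $\sigma$ with any prescribed accuracy and confidence if the second function may depend on the value of the first average.

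\medskip\noindent
\emph{Keywords:} CKLS model, method of moments, minimax lower bound, local time, Ray--Knight theorem.
\quad\emph{MSC:} 62M05, 62C20, 60J55.
\end{abstract}

\section{Introduction}

The CKLS model of \citet{CKLS} describes an interest rate by the equation
\begin{equation}\label{sde}
dr_t=(a-br_t)\,dt+\sigma r_t^\beta\,dW_t,\qquad r_0>0,
\end{equation}
driven by a Wiener process $W$. Write $A_T(f)=T^{-1}\int_0^Tf(r_t)\,dt$ for the time average of a function $f$. Extending the work of \citet{DMR} on $\beta=\frac12$, \citet{MRD} showed that three averages give strongly consistent drift estimators:
\begin{equation}\label{alt}
\tilde b_T=\frac{\sigma^2(1-\beta)A_T(x)}{A_T(x^{3-2\beta})-A_T(x)A_T(x^{2-2\beta})},
\qquad \tilde a_T=A_T(x)\,\tilde b_T .
\end{equation}
\citet{PR} proved that these estimators are asymptotically normal at the rate $T^{-1/2}$, with convergence of moments. Efficient drift estimation from high-frequency data is treated by \citet{NS}. In these results $\sigma$ is known.

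The estimators \eqref{alt} require $\sigma$, which \citet{MRD} obtain separately from the quadratic variation. We ask how far time averages alone can go. It is well known that their ergodic limits identify a diffusion only up to its speed, see \citet{HS} and \citet{CHLS}. This gives no lower bound, because the fluctuations of the averages do depend on the speed. In fact, the family of all time averages determines $\sigma$ for every $T>0$, through the quadratic variation of local time in the space variable \citep{BY,Perkins}. We are not aware of an earlier lower bound for a finite number of arbitrary averages.

We take $\beta\in(\frac12,1)$ known and $T\ge1$. Our main result, Theorem~\ref{th:lower}, states that $m$ averages of locally integrable functions chosen in advance leave a minimax error of at least $c\,m^{-1/2}(\log m)^{-3/2}$ in each of $a$, $b$ and $\sigma$. This holds even if the stationary law is known and the functions depend on $T$. So no such modification of \eqref{alt} with a bounded number of averages is uniformly consistent when $\sigma$ is unknown. Theorem~\ref{th:upper} shows that the bound is sharp on compact parameter sets, up to the logarithm. Theorem~\ref{th:two} shows that it fails completely for two averages chosen one after the other. The first of these locates the maximum of the path, and the second examines the local time at many scales below the maximum. The main task in the lower bound is to prove that functions chosen in advance cannot imitate this procedure.

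Section~\ref{sec:prel} recalls the facts about local time that we use. Section~\ref{sec:func} contains total variation estimates for linear functionals of local time, and Section~\ref{sec:lower} deduces the lower bound. The two constructions are given in Sections~\ref{sec:upper} and~\ref{sec:two}.

\section{Preliminaries}\label{sec:prel}

\begin{asm}
The numbers $\beta\in(\frac12,1)$ and $r_0>0$ are fixed and known, and $a,b,\sigma>0$.
\end{asm}

The solution of \eqref{sde} is then strictly positive and ergodic \citep[Prop.~2.1]{MRD}. With $a_*=a/\sigma^2$ and $b_*=b/\sigma^2$, its stationary density is
\[
p_\infty(x)=\mathrm{const}\cdot x^{-2\beta}\exp\Big\{\frac{2a_*x^{1-2\beta}}{1-2\beta}-\frac{2b_*x^{2-2\beta}}{2-2\beta}\Big\},\qquad x>0.
\]
Multiplying $(a,b,\sigma^2)$ by $\theta$ amounts to the time change $t\mapsto\theta t$.

Let $B$ be a standard Brownian motion and $L_u^y$ its occupation density at level $y$ and time $u$. Let $\PP_{z,v}$ be the law of the function $y\mapsto L_u^y$ at the first time $u$ when $L_u^z$ exceeds $v$. We write $\BESQ^d(v)$ for the squared Bessel process of dimension $d$ started at $v$. The first statement below combines the two Ray--Knight theorems with the additivity of these processes \citep[Ch.~XI, \S\S1--2]{RY}. For the second, see \citet{PY}.

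\begin{prop}\label{pr:rk}
\begin{enumerate}
\item Let $z\ge0$. Under $\PP_{z,v}$, the processes $(L^{z+y})_{y\ge0}$ and $(L^{z-y})_{0\le y\le z}$ are independent, with laws $\BESQ^0(v)$ and $\BESQ^2(v)$. Given both, $(L^{-y})_{y\ge0}$ is $\BESQ^0(L^0)$. The case $z<0$ is symmetric.
\item The absorption time $\zeta$ of $\BESQ^0(v)$ satisfies $\PP(\zeta\le y)=e^{-v/(2y)}$. Given $\zeta$, the process is distributed as the squared norm of a Brownian bridge in $\R^4$ of length $\zeta$ from $(\sqrt v,0,0,0)$ to $0$.
\end{enumerate}
\end{prop}

Let $\nu$ be a measure on $\R$ with a positive continuous density, and define $u_\theta$ by $\int L_{u_\theta}^y\,\nu(dy)=\theta$. For every measurable $\Gamma\ge0$,
\begin{equation}\label{mix}
\int_0^\infty\E\,\Gamma(B_{u_\theta},L_{u_\theta})\,d\theta=\int\nu(dz)\int_0^\infty\E_{z,v}\Gamma(z,L)\,dv .
\end{equation}
Indeed, by a change of variable both sides equal $\int\nu(dz)\,\E\int_0^\infty\Gamma(z,L_u)\,d_uL_u^z$.

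When $\varphi$ is piecewise absolutely continuous and $X$ is continuous, $\int\varphi\,dX$ is defined pathwise by integration by parts on each piece. For $\varphi$ on $[0,1]$ put $\|\varphi\|_*^2=\int_0^1|\varphi(s)|^2s\,ds$.

\begin{lem}\label{le:l2}
Let $\omega$ be a standard Brownian bridge on $[0,1]$ in $\R^d$, $d\le4$, and let $|x|\le K$. Then
\[
\Big\|\int_0^1\varphi\,d|sx+\omega_s|^2\Big\|_{L^2(\PP)}\le C_K\big(\|\varphi\|_*+\|\varphi\|_{L^1}\big).
\]
\end{lem}

\begin{proof}
Write $sx+\omega_s=B_s+s\xi$, where $B$ is a Brownian motion in $\R^d$ and $\xi=x-B_1$. The integral equals $\int\varphi\,d|B|^2+2\int\varphi\,\xi\cdot d(sB_s)+2|\xi|^2\int\varphi\,s\,ds$. Take $\xi$ out of the second term, and apply It\^o's formula, the It\^o isometry and the Cauchy--Schwarz inequality.
\end{proof}

\section{Linear functionals of local time}\label{sec:func}

In this section we compare two laws $\PP^1$ and $\PP^\lambda$, where $\lambda=1+\eps\in[1,2]$ is a variance parameter. For a statistic $X$, let $\tv(X)$ be the total variation distance between its two distributions. We repeatedly use the inequality
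\begin{equation}\label{chain}
\tv(X,X')\le\tv(X')+\PP^1(X'\notin E)+\sup_{x\in E}\tv(X\mid X'=x).
\end{equation}
The variance of a random vector means the trace of its covariance matrix.

\subsection{Local time away from zero}

The first lemma is an application of Gaussian integration by parts, as in the Malliavin calculus. Let $Z=(Z_1,\dots,Z_p)$ be a standard Gaussian vector in $\R^D$, split into $p$ nonempty blocks and contained in some Gaussian space. A \emph{quadratic variable} is an element of the sum of the Wiener chaoses of orders $0,1,2$. We regard it as a polynomial in $Z$ whose coefficients are functions of the orthogonal complement of $Z$.

\begin{lem}\label{le:gauss}
Let $U=(U_1,\dots,U_p)+U_0$ and $V=(V_1,\dots,V_p)+V_0$ be $\R^D$-valued, with the same blocks as $Z$, and let all $U_i,V_i$ be quadratic. Suppose that $\E U=0$, that $U_i$ and $V_i$ involve only the block $Z_i$ for $i\ge1$, and that $\var U_i,\var V_i\le\alpha\le1$ for $i\ge0$. Put $Y_t=t(Z+U)+t^2V$. For $1\le t\le2$, the total variation distance between the laws of $Y_1$ and $Y_t$ is at most
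\[
C(t-1)\big(\sqrt D+|\E V|\big)+Cp\,e^{-c/\alpha},
\]
with absolute constants $C,c>0$.
\end{lem}

\begin{proof}
Derivatives are taken in $Z$, and $\|\cdot\|$ is the Hilbert--Schmidt norm. The gradient $\nabla U_i$ is Gaussian with $\E\|\nabla U_i\|^2\le2\alpha$. The Hessian is deterministic with $\|\nabla^2U_i\|^2\le2\alpha$. The same holds for $V_i$. Put
\[
\Xi=\max_{i\ge1}\big(\|\nabla U_i\|+\|\nabla V_i\|\big)+\|\nabla U_0\|+\|\nabla V_0\|,\qquad\chi=\min\{1,(2-8\Xi)^+\}.
\]
Gaussian concentration gives $\PP(\chi\ne1)\le Cpe^{-c/\alpha}$. The Hessian bounds and the block structure give $|\nabla\chi|\le C$ and $\|\nabla^2Y_t(w,\cdot)\|\le C|w|$ for all $w\in\R^D$.

On $\{\Xi\le\frac14\}$, the matrices $(\nabla Y_t)^{-1}$ and $\nabla\partial_tY_t$ have operator norm at most $2$. Define there $w_t=(\nabla Y_t)^{-1}\partial_tY_t$. Differentiation yields $\nabla Y_t\,\nabla w_t=\nabla\partial_tY_t-\nabla^2Y_t(w_t,\cdot)$. Hence $H_t=\chi w_t$ satisfies $|H_t|+\|\nabla H_t\|\le C(\sqrt D+|\partial_tY_t|)$. Since $p\le D$, we have $\E|\partial_tY_t|^2\le C(D+|\E V|^2)$.

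For a smooth compactly supported $g$ with $|g|\le1$,
\[
\frac d{dt}\E[\chi g(Y_t)]=\E\big[H_t\cdot\nabla(g(Y_t))\big]=\E\big[g(Y_t)(Z\cdot H_t-\operatorname{div}H_t)\big].
\]
Finally, $\E(Z\cdot H_t-\operatorname{div}H_t)^2\le\E|H_t|^2+\E\|\nabla H_t\|^2$ \citep[Prop.~1.3.1]{Nualart}. Integration in $t$ gives the claim.
\end{proof}

\begin{lem}\label{le:bulk}
Under $\PP^\lambda$, let $\psi$ be a fixed affine function plus $\sqrt\lambda$ times a standard Brownian motion or bridge in $\R^d$, $d\le4$. Let $I$ be an interval of length at most $K$ on which $\E^1|\psi(y)-\psi(y')|^2\le K|y-y'|$. For each $\delta>0$ there is $c=c(K,\delta)>0$ such that, for every absolutely continuous $F\colon I\to\R^m$ and $\eps\le cm^{-1/2}$,
\[
\tv\Big(\psi|_{\partial I},\ \int_IF\,d|\psi|^2\Big)\le\delta+\PP^1\big(\min_I|\psi|<1/K\big).
\]
\end{lem}

\begin{proof}
\emph{Step 1: a skeleton.} Let $\kappa\in(0,1]$. Call a dyadic subinterval $[y,y+h]$ of $I$ \emph{bad} if
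\[
h+|\psi(y+h)-\psi(y)|^2>\kappa|\psi(y)|^2 .
\]
Reveal $\psi$ at the ends of $I$. Then, starting from $I$, keep bisecting bad intervals and revealing $\psi$ at their midpoints. We call the revealed data the \emph{skeleton} and the final intervals the \emph{cells}.

By Markov's inequality, the probability under $\PP^1$ that a given interval of generation $n$ is bad and $\min_I|\psi|\ge1/K$ is at most
\begin{equation}\label{bad}
\min\big\{1,\ C(2^{-n}/\kappa)^{3/2}\big\}.
\end{equation}
The sum of these bounds over all dyadic intervals is at most $C/\kappa$. So the procedure ends after at most $N=\lceil C/(\kappa\delta)\rceil$ points, except with probability $\delta+\PP^1(\min_I|\psi|<1/K)$.

Given the earlier values, each revealed value is Gaussian, with mean independent of $\lambda$ and covariance proportional to $\lambda$. It adds at most $C\eps^2$ to the Kullback--Leibler divergence. By Pinsker's inequality,
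\begin{equation}\label{skel}
\tv(\text{skeleton stopped after $N$ points})\le C\eps\sqrt N .
\end{equation}

\emph{Step 2: the conditional law.} Fix a completed skeleton with at most $N$ points, and put $t=\sqrt\lambda$. Then $\psi=\mu+t\omega$, where $\mu$ is the linear interpolation of the skeleton and $\omega$ consists of independent standard bridges on the cells. Let $\psi_-$ be the step function equal to $\psi(y)$ on each cell $[y,y+h]$, and let $F^\circ$ be $F$ minus its mean on each cell.

Choose a basis $\varphi=(\varphi_1,\dots,\varphi_k)$, $k\le m$, of the span of the coordinates of $F^\circ$ that is orthonormal in $L^2(4|\psi_-|^2dy)$. The function $|\psi|^2-|\mu|^2$ vanishes at the ends of the cells. Hence our statistic is a function of the skeleton and of
\[
\int\varphi\,d(|\psi|^2-|\mu|^2)=t(Z+U)+t^2V,
\]
where
\[
Z=2\int\varphi\;\psi_-\cdot d\omega,\qquad U=2\int\varphi\,d\big((\mu-\psi_-)\cdot\omega\big),\qquad V=\int\varphi\,d|\omega|^2 .
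\]
The vector $Z$ is standard Gaussian, because $\varphi$ has mean zero on each cell.

Consider a cell $J$ of length $h$ with increment $\Delta\psi$. Its contribution to $U$ has second moment at most $C|\Delta\psi|^2\int_J|\varphi|^2$, by the It\^o isometry and the Cauchy--Schwarz inequality. Its contribution to $V$ has second moment at most $Ch\int_J|\varphi|^2$, by Lemma~\ref{le:l2} and scaling. The cells contribute independently and are not bad, so
\begin{equation}\label{var}
\var U+\var V\le C_0\kappa k
\end{equation}
with an absolute constant $C_0\ge1$. The derivative of $y\mapsto\E|\omega(y)|^2$ is bounded by $4$. Therefore, for every unit vector $e$,
\begin{equation}\label{mean}
|e\cdot\E V|\le4\int|e\cdot\varphi|\,dy\le2\Big(\int|\psi_-|^{-2}dy\Big)^{1/2}\le2\sqrt N .
\end{equation}

Take $\kappa=\alpha/(C_0m)$ with $\alpha=\alpha(\delta)$ small, so that $N\le Cm$. Lemma~\ref{le:gauss} with $p=1$ bounds the conditional distance by $C\eps\sqrt m+\delta$. Combine this with \eqref{chain} and \eqref{skel}, and rename $\delta$.
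\end{proof}

\subsection{Local time near the end of its support}

Near the absorption point $\zeta$, the bisection never ends: every dyadic scale of the distance to $\zeta$ needs its own cells. The next lemma shows that $m$ functions chosen without knowledge of $\zeta$ are significant on only about $m$ scales, counted with multiplicity. Its proof telescopes a log-determinant, a device familiar from stochastic regression \citep{LW}.

For a continuous $F\colon[0,\infty)\to\R^m$, extended by zero to $y<0$, define
\[
G(\zeta)=\int_0^\zeta(\zeta-y)F(y)F(y)^\top dy,\qquad G_h(\zeta)=\int_{\zeta-8h}^{\zeta-h}(\zeta-y)F(y)F(y)^\top dy .
\]
Let $n_h(\zeta,\eta)$ be the number of positive eigenvalues of $G_h(\zeta)-\eta G(\zeta)$, and let $n(\zeta,\eta)=\sum_{h\in2^{\mathbb Z}}n_h(\zeta,\eta)$.

\begin{lem}\label{le:scales}
There is an absolute constant $C$ such that, for all $K>0$ and $0<\eta\le\frac12$,
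\[
\int_0^Kn(\zeta,\eta)\,d\zeta\le CKm\log^2(1/\eta).
\]
\end{lem}

\begin{proof}
We may add $\iota\,\mathrm{Id}$, $\iota>0$, to $G$ and let $\iota\downarrow0$ at the end, by monotone convergence. So let $G$ be invertible. Put $\tau=\eta/16$. For $x\ge0$ and a matrix $M\ge G(x)$, set
\begin{align*}
\Psi_x(M)&=\log\det M-\log\det(G(x)+\tau M)\\
&=-\log\det\big(\tau\,\mathrm{Id}+G(x)^{1/2}M^{-1}G(x)^{1/2}\big).
\end{align*}
The second expression shows that $\Psi_x$ is increasing in $M$ and takes its values in an interval of length $m\log(1+1/\tau)$.

Let $\zeta=x+h/2$ and $k=n_h(\zeta,\eta)$. Comparison of the integrands gives
\[
G_h(\zeta)\le2G(x),\qquad G(\zeta+8h/\tau)\ge G(\zeta)+\tau^{-1}G_h(\zeta).
\]
Diagonalize $G_h(\zeta)$ relative to $G(\zeta)$, and keep only the $k$ eigenvalues above $\eta$. This yields a matrix $0\le H\le G_h(\zeta)$ of rank $k$. Adding $\tau^{-1}H$ to $M=G(\zeta)$ increases $\log\det M$ by at least $k\log17$. Since $H\le2G(x)$, it increases $\log\det(G(x)+\tau M)$ by at most $k\log3$. By monotonicity,
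\[
n_h(x+h/2,\eta)\le\Psi_x\big(G(x+h/2+8h/\tau)\big)-\Psi_x\big(G(x+h/2)\big).
\]
Each point lies in at most $C\log(1/\tau)$ of the intervals $[h/2,\,h/2+8h/\tau]$, $h\in2^{\mathbb Z}$, and $G$ is increasing. Hence $\sum_hn_h(x+h/2,\eta)\le Cm\log^2(1/\eta)$ for every $x\ge0$. Integrate over $x\in[0,K]$ and change the variable in each term, noting that $n_h(\zeta,\eta)=0$ for $\zeta\le h$.
\end{proof}

\begin{lem}\label{le:edge}
Let $1/K\le v\le K$, and under $\PP^\lambda$ let $L/\lambda$ be $\BESQ^0(v/\lambda)$. For each $\delta>0$ there is $c=c(K,\delta)>0$ such that, for all $m\ge2$ and all locally integrable $g\colon[0,\infty)\to\R^m$,
\[
\tv\Big(\int_0^\infty g(y)L^y\,dy\Big)\le\delta\qquad\text{if }\ \eps\le c\,m^{-1/2}(\log m)^{-3/2}.
\]
\end{lem}

\begin{proof}
Put $\eta=m^{-A}$, where $A\ge1$ is chosen in Step~4. Until then, constants depend on $K$ and $\delta$, but not on $A$, $m$ or $g$.

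\emph{Step 1: conditioning on $\zeta$.} Our statistic equals $-\int_0^\zeta F\,dL$, where $F(y)=\int_0^yg$. By Proposition~\ref{pr:rk}, $\tv(\zeta)\le C\eps$ and $\zeta$ has a bounded density. Apply Lemma~\ref{le:scales} to $(1,F)$, and apply Markov's inequality to $n(\zeta,\eta)$ and to $\sum_{j\ge1}j^{-4}n(\zeta,2^{-j})$. With $\PP^1$-probability at least $1-\delta$,
\begin{equation}\label{goodzeta}
C^{-1}\le\zeta\le C,\qquad n(\zeta,\eta)\le D:=Cm\log^2(1/\eta),\qquad n(\zeta,2^{-j})\le Cmj^4\quad(j\ge1),
\end{equation}
and we may assume $D\ge m$. Fix such a $\zeta$.

In the variable $s=1-y/\zeta$ we have $L=\zeta|\psi(s)|^2$. Here $\psi$ is a bridge in $\R^4$ on $[0,1]$, with variance parameter $\lambda$, from $0$ to a fixed point of squared norm $v/\zeta$. Adding a constant to $F$ changes $\int F\,d|\psi|^2$ by a known amount. We may therefore replace $F$ by a $\|\cdot\|_*$-orthonormal basis of the space $\mathcal F$ of functions in $\operatorname{span}(1,F_1,\dots,F_m)$ that are orthogonal to $1$. We have $\dim\mathcal F\le m$, and the case $\mathcal F=\{0\}$ is trivial. From now on the statistic is $X=\int_0^1F\,d|\psi|^2$.

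For $i\ge0$ let $\Lambda_i=\int_{2^{-i-2}}^{2^{-i}}FF^\top s\,ds$. Let $P_i$ be the spectral projection of $\Lambda_i$ onto the eigenvalues above $\eta$, and let $k_i$ be its rank. Call $i$ \emph{active} if $k_i\ge1$. The intervals $\zeta[2^{-i-2},2^{-i}]$ lie in intervals $[h,8h]$ with distinct $h\in2^{\mathbb Z}$. So for every $\eta'$, the matrices $\Lambda_i$ together have at most $n(\zeta,\eta')$ eigenvalues above $\eta'$. By \eqref{goodzeta},
\begin{equation}\label{ranks}
\sum_ik_i\le D,\qquad\sum_i\big(\operatorname{tr}(\mathrm{Id}-P_i)\Lambda_i\big)^{1/2}\le Cm\sum_{j:\,2^{-j}<\eta}j^42^{-j/2}\le Cm\eta^{1/3}.
\end{equation}

Choose $\alpha=c/\log D$ so small that the last term in Lemma~\ref{le:gauss} is at most $\delta$ when $p\le D$. For active $i$ put $\kappa_i=\alpha/(C_0k_i)$. Let $N=\lceil C_1D/\alpha\rceil$, and let $q$ be the least integer with $2^q\ge C_1N^3$. The constant $C_1\ge1$ is fixed in Step~3. Note that
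\begin{equation}\label{N}
\max(m,D,1/\alpha)\le N\le Cm(A\log m)^3 .
\end{equation}

\emph{Step 2: a grid that does not determine any of the functionals.} Let $\Gamma$ be the set of endpoints, other than $1$, of the generation-$q$ dyadic subintervals of $[2^{-i-1},2^{-i}]$, over all active $i$. It has at most $CN^4$ points. Consider the $m+1$ maps
\[
\pi_j(s)=s-\frac j{2^{q+3}m}\min(s,1-s),\qquad j=0,\dots,m.
\]
The grids $\pi_j(\Gamma)$ are disjoint. Each point $x$ of their union is at distance at least $c4^{-q}x/m\ge cN^{-7}x$ from the other points and from $1$.

Let $\mathcal S_j$ be spanned by the constants and the functions $\one_{(0,x]}$, $x\in\pi_j(\Gamma)$. If a step function has all its jumps in the union of the grids, and has a jump $c_x$ at $x$, then its norm is at least $cN^{-7/2}|c_x|x$. Also, $\|\one_{(0,x]}\|_*\le x$. Hence, with norms taken modulo constants,
\begin{equation}\label{indep}
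\Big\|\sum_jS_j\Big\|_*\ge\gamma\max_j\|S_j\|_*\qquad(S_j\in\mathcal S_j),\qquad\gamma=cN^{-8}\le1 .
\end{equation}
We claim that for some $j$,
\begin{equation}\label{angle}
\operatorname{dist}_*(\varphi,\mathcal S_j)\ge\frac\gamma{2(m+1)}\|\varphi\|_*\ge cN^{-9}\|\varphi\|_*\qquad\text{for all }\varphi\in\mathcal F .
\end{equation}
Otherwise there are unit vectors $\varphi_j\in\mathcal F$ and $S_j\in\mathcal S_j$ with $\|\varphi_j-S_j\|_*<\gamma/(2m+2)$ for every $j$. Since $\dim\mathcal F\le m$, there is a relation $\sum_jc_j\varphi_j=0$ with $\max_j|c_j|=1$. Then $\|\sum_jc_jS_j\|_*<\gamma/2$, while each $S_j$ has norm at least $\frac12$ modulo constants. This contradicts \eqref{indep}.

Fix $j$ as in \eqref{angle}. The blocks $I_i=\pi_j((2^{-i-1},2^{-i}])$ partition $(0,1]$, and $I_i\subset[2^{-i-2},2^{-i}]$. Define
\[
\Phi=\sum_i\one_{I_i}P_iF,\qquad R=\int_0^1(F-\Phi)\,d|\psi|^2 .
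\]
By \eqref{ranks}, the bound $\int_{I_i}ds/s\le\log4$ and Lemma~\ref{le:l2},
\begin{equation}\label{rem}
\|F-\Phi\|_*+\|F-\Phi\|_{L^1}+\|R\|_{L^2(\PP^1)}\le\rho:=Cm\eta^{1/3}.
\end{equation}

\emph{Step 3: the skeleton.} Run the bisection of Lemma~\ref{le:bulk} in each active block, with $\kappa=\kappa_i$. Under $\PP^1$, the vector $\psi(s)$ has mean $s\psi(1)$ and covariance $s(1-s)\mathrm{Id}$. Since the dimension is four, $\E^1|\psi(s)|^{-7/2}\le Cs^{-7/4}$. H\"older's inequality then gives
\[
\E^1\Big[\big(h+|\psi(s+h)-\psi(s)|^2\big)^{3/2}|\psi(s)|^{-3}\Big]\le C(h/s)^{3/2}.
\]
So \eqref{bad} holds in every block, with no restriction on $\min|\psi|$. The expected number of revealed points is at most $C\sum_i\kappa_i^{-1}\le CD/\alpha$. The probability that some interval of generation $q$ is bad is at most $C2^{-q/2}(D/\alpha)^{3/2}$.

Take $C_1$ large. With $\PP^1$-probability at least $1-3\delta$, the skeleton has at most $N$ points, no cell has generation above $q$, and the conditional variance of $R$ under $\PP^1$ is at most $\rho^2/\delta$. Fix such a skeleton. The cost of revealing it is bounded by \eqref{skel}.

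\emph{Step 4: absorbing the remainder.} Write $\psi=\mu+t\omega$ on $[0,1]$ as before, where $t=\sqrt\lambda$ and $\omega$ now includes the bridges over the inactive parts. Then $R=R_0+tR_1+t^2R_2$, where $R_0$ is known, $R_1$ is linear in $\omega$, and $R_2=\int(F-\Phi)\,d|\omega|^2$. The variables $R_1$ and $R_2$ are uncorrelated, so
\begin{equation}\label{R12}
\var R_1+\var R_2\le\rho^2/\delta,\qquad|\E R_2|\le4\|F-\Phi\|_{L^1}\le4\rho .
\end{equation}

Apply Step~2 of Lemma~\ref{le:bulk} to $\Phi$ in each active block. This gives independent vectors $t(Z_i+U_i)+t^2V_i$ of dimension at most $k_i$, and $\var U_i+\var V_i\le\alpha$ by \eqref{var}. Let $Y$ be their concatenation. Then $\int\Phi\,d|\psi|^2$ is a known vector plus $MY$, where the matrix $M$ depends only on the skeleton and satisfies
\[
|M^\top e|^2=4\int|\psi_-|^2(e\cdot\Phi^\circ)^2\,ds .
\]
Here $\Phi^\circ$ is $\Phi$ minus its cell means, and it vanishes outside the active blocks. On a cell of length $h$ we have $|\psi_-|^2\ge h\ge c2^{-q}s$. Moreover, $e\cdot(\Phi-\Phi^\circ)\in\mathcal S_j$. By \eqref{angle} and \eqref{rem}, for every unit vector $e$,
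\[
|M^\top e|\ge c2^{-q/2}\|e\cdot\Phi^\circ\|_*\ge c2^{-q/2}(cN^{-9}-\rho).
\]

By \eqref{N}, $N^{13}\eta^{1/3}\to0$ as $A\to\infty$, uniformly in $m\ge2$. So for a large constant $A$, the matrix $M$ has a right inverse $M^+$ of operator norm at most $CN^{11}$. Enlarging $A$, we see from \eqref{R12} that $U_0=M^+R_1$ and $V_0=M^+R_2$ have variance at most $\alpha$, and $|\E V_0|\le1$.

Now $X$ is a known vector plus $M(Y+tU_0+t^2V_0)$. Lemma~\ref{le:gauss} applies to $Y+tU_0+t^2V_0$, and $|\E V|\le2\sqrt N+1$ as in \eqref{mean}. The conditional distance is therefore at most $C\eps\sqrt N+\delta$. By \eqref{chain}, the unconditional distance is at most $C\eps\sqrt N+5\delta$. Since $N\le Cm\log^3m$, the lemma follows.
\end{proof}

\subsection{The whole local time}

Let $\PP^\lambda_{z,v}$ be the law of $\lambda L$ under $\PP_{z,v/\lambda}$.

\begin{prop}\label{pr:tv}
For all $K>1$ and $\delta>0$ there are $c,y_0>0$ with the following property. Let $|z|\le K$, $1/K\le v\le K$, $m\ge2$, and let $g\colon\R\to\R^m$ be locally integrable. The laws of $\int g(y)L^y\,dy$ under $\PP^1_{z,v}$ and $\PP^{1+\eps}_{z,v}$ are within $\delta$ in total variation in each of these cases:
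\begin{enumerate}
\item $\eps\le c\,m^{-1/2}(\log m)^{-3/2}$;
\item $\eps\le c\,m^{-1/2}$, and all but at most four coordinates of $g$ vanish outside $[-y_0,y_0]$.
\end{enumerate}
\end{prop}

\begin{proof}
By symmetry let $z\ge0$. Split the integral at $0$ and $z$, and use Proposition~\ref{pr:rk}. On $[0,z]$, $L$ is the squared norm of a planar Brownian motion started at distance $\sqrt v$ from the origin. This norm is bounded away from $0$ and $\infty$ in probability, uniformly in $z$ and $v$. So Lemma~\ref{le:bulk}, with a larger $K$, controls the joint law of the middle integral and $L^0$. Given these, Lemma~\ref{le:edge} applies to the two outer integrals, which are conditionally independent. By \eqref{chain}, the first case follows.

In the second case, choose $y_0$ so small that the absorption time $\zeta$ of each outer process lies in $[2y_0,1/y_0]$ with high probability. Given such a $\zeta$, the law of the corresponding bridge on $[0,y_0]$ has a bounded density with respect to that of a Brownian motion in $\R^4$. Hence the bridge is bounded away from $0$ and $\infty$ there, in probability. Since $\tv(\zeta)\le C\eps$, Lemma~\ref{le:bulk} controls the joint law of the integral over $[0,y_0]$ and the value at $y_0$. Given only these two, the rest of the process is again of the form in Lemma~\ref{le:edge}, by the Markov property. We apply that lemma with $m=4$.
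\end{proof}

\section{A lower bound for averages chosen in advance}\label{sec:lower}

Fix $a,b,\sigma>0$ and $\ell\in(0,1]$. Let $\PP_\theta$ be the law of the solution of \eqref{sde} with parameters $(\theta a,\theta b,\sqrt\theta\,\sigma)$, where $1\le\theta\le1+\ell$. In this family, estimating any one of the three parameters is equivalent to estimating $\theta$. Every parameter set with nonempty interior contains such a family.

\begin{thm}\label{th:lower}
There is $c>0$, depending only on $a,b,\sigma,\beta,r_0,\ell$, such that for all $T\ge1$, all $m\ge2$, all locally integrable Borel functions $f_1,\dots,f_m$ on $(0,\infty)$, and every Borel function $\hat\theta$ of $A_T(f_1),\dots,A_T(f_m)$,
\[
\sup_{1\le\theta\le1+\ell}\PP_\theta\Big(|\hat\theta-\theta|\ge\frac c{\sqrt m\,(\log m)^{3/2}}\Big)\ge\frac14 .
\]
The logarithmic factor can be omitted if all but at most three of the $f_j$ vanish outside a compact set $J\subset(0,\infty)$ and $T\ge T_0$, where $T_0$ depends only on $J$ and the constants above.
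\end{thm}

\begin{proof}
Let $r$ have law $\PP_1$, and let $S(x)=\int_{r_0}^x(\sigma^2y^{2\beta}p_\infty(y))^{-1}dy$. This scale function maps $(0,\infty)$ onto $\R$, and $S(r_t)/T$ is a time change of a Brownian motion $B$. Let $\nu$ be the image of $p_\infty(x)\,dx$ under $S/T$. Put $f_0=1$ and
\[
X_j(L)=\int_0^\infty f_j(x)\,L^{S(x)/T}\,p_\infty(x)\,dx,\qquad j=0,\dots,m .
\]
By the occupation times formula, $T^{-1}\int_0^{\theta T}f_j(r_t)\,dt=X_j(L_{u_\theta})$, with $u_\theta$ as in \eqref{mix}. Thus $X_0(L_{u_\theta})=\theta$, and the observed averages under $\PP_\theta$ are distributed as the ratios $X_j/X_0$ at time $u_\theta$.

Let $\mathbf M$ be the measure defined by either side of \eqref{mix}. Under $\mathbf M$, the variable $X_0$ is distributed according to Lebesgue measure on $(0,\infty)$.

Choose $K_0$ such that $\nu([-K_0,K_0])\ge\frac12$ for all $T\ge1$. For $\theta\le2$, the time $u_\theta$ is at most the first time when $\min_{|y|\le K_0}L_u^y\ge4$. This time is finite and does not depend on $T$. So $B_{u_\theta}$ and $\max_yL_{u_\theta}^y$ are tight, uniformly in $T\ge1$ and $\theta\le2$. Also, $\mathbf M(v<1/K)=1/K$. Hence we can fix $K$, independent of $T$, such that
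\begin{equation}\label{tight}
\mathbf M\big(X_0\le2,\ (z,v)\notin[-K,K]\times[1/K,K]\big)\le\ell/8 .
\end{equation}

Suppose that $\PP_\theta(|\hat\theta-\theta|<\eps/4)\ge\frac34$ for all $\theta$, where $\eps\le\ell/20$. Put $\lambda=1+\eps$ and
\[
E=\big\{x\in\R^{m+1}:\ 1\le x_0\le1+\ell,\ \ |\hat\theta(x_1/x_0,\dots,x_m/x_0)-x_0|<\eps/4\big\}.
\]
Then $\mathbf M(X\in E)\ge3\ell/4$. The vectors $X$ and $\lambda X$ give the same value of $\hat\theta$, so the events $\{X\in E\}$ and $\{\lambda X\in E\}$ are disjoint. Both lie in $\{1/\lambda\le X_0\le1+\ell\}$. Consequently,
\[
\int\nu(dz)\int_0^\infty\PP^\lambda_{z,v}(X\in E)\,dv=\lambda\,\mathbf M(\lambda X\in E)\le\lambda(\ell/4+\eps)\le\ell/3 .
\]
By \eqref{tight}, the integral of $\PP^1_{z,v}(X\in E)$ over $[-K,K]\times[1/K,K]$ is at least $5\ell/8$. This rectangle has measure at most $K$, so at one of its points
\[
\PP^1_{z,v}(X\in E)-\PP^\lambda_{z,v}(X\in E)\ge\ell/(4K).
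\]
But $X=\int g(y)L^y\,dy$ for a locally integrable $g$ with $m+1$ coordinates. Proposition~\ref{pr:tv} with $\delta=\ell/(8K)$ gives a contradiction when $\eps\le c\,m^{-1/2}(\log m)^{-3/2}$. For the last assertion, use the second case of that proposition and $T_0=\max(1,\max_J|S|/y_0)$.
\end{proof}

\begin{remark}
We do not know whether the logarithmic factor can be removed for arbitrary functions.
\end{remark}

\section{An estimator with rate $m^{-1/2}$}\label{sec:upper}

Let $\Theta\subset(0,\infty)^3$ be a compact set of values of $(a,b,\sigma)$. In this section $O_P$ denotes boundedness in probability, uniformly over $\Theta$, $T\ge1$ and $m$. The generator of $r$ is $\sigma^2\mathcal L$, where $\mathcal Lg=(a_*-b_*x)g'+\frac12x^{2\beta}g''$. If $g'$ is locally Lipschitz, It\^o's formula gives
\begin{equation}\label{ito}
\sigma\sqrt T\,A_T(\mathcal Lg)=\frac{g(r_T)-g(r_0)}{\sigma\sqrt T}-\frac1{\sqrt T}\int_0^Tg'(r_t)r_t^\beta\,dW_t .
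\end{equation}
Since $\mathcal Lx^p\le C-cx^p$ for $p\ge2$, all positive moments of $r_t$ are bounded uniformly in $t$ and over $\Theta$; compare \citet[Lemma~4.2]{PR}.

Let $(\hat a_*,\hat b_*)$ be the estimator \eqref{alt} computed with $\sigma=1$ and projected onto a compact rectangle containing all values of $(a_*,b_*)$. The second assertion of the next lemma is a uniform version, in probability, of the rate obtained by \citet{PR}.

\begin{lem}\label{le:pilot}
We have $1/A_T(\one_{[3r_0/4,\,3r_0/2]})=O_P(1)$ and $|\hat a_*-a_*|+|\hat b_*-b_*|=O_P(T^{-1/2})$. Moreover, $\E A_T(\one_I)^2\le C|I|^2$ for all intervals $I\subset[r_0/2,2r_0]$.
\end{lem}

\begin{proof}
Put $w=x^{2\beta}p_\infty$. Then $w'=2(a_*-b_*x)p_\infty$ and $w(0+)=w(\infty)=0$. It follows that $\min(\int_0^xp_\infty,\int_x^\infty p_\infty)\le Cw(x)$. For a fixed interval $I$, let $p_I=\int_Ip_\infty$ and $g'(x)=2w(x)^{-1}\int_0^x(\one_I-p_I)p_\infty$. Then $g'$ is bounded and $\mathcal Lg=\one_I-p_I$. By \eqref{ito},
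\begin{equation}\label{occ}
A_T(\one_I)=p_I+O_P(T^{-1/2}).
\end{equation}
This proves the first assertion for large $T$. For bounded $T$, it holds because the exit time from $[3r_0/4,3r_0/2]$ is bounded below in probability.

Next, \eqref{ito} with $g=x$ and $g=x^{3-2\beta}$ shows that
\[
a_*-b_*A_T(x)\qquad\text{and}\qquad a_*A_T(x^{2-2\beta})-b_*A_T(x^{3-2\beta})+(1-\beta)A_T(x)
\]
are $O_P(T^{-1/2})$. The estimator before projection makes both expressions zero. The coefficients of this linear system are $O_P(1)$, and the absolute value of its determinant is
\[
\frac1{2T^2}\int_0^T\!\!\int_0^T(r_t-r_s)(r_t^{2-2\beta}-r_s^{2-2\beta})\,ds\,dt\ge cA_T(\one_{[1,2]})A_T(\one_{[3,4]}).
\]
So \eqref{occ} gives the second assertion for large $T$. For bounded $T$ it follows from the projection.

Finally, Tanaka's formula and the moment bounds show that the local time of $r$ at time $T$ and level $x\in[r_0/2,2r_0]$ has $L^2$ norm at most $CT$. The occupation times formula gives the last assertion.
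\end{proof}

The quantities $A_T(\mathcal Lg)$ are the residuals of the moment conditions of \citet{HS}. We estimate $\sigma$ from their size. Let $m\ge10$, $k=\lfloor(m-4)/6\rfloor$ and $h=r_0/k$. For $1\le i\le k$, put $x_i=r_0/2+(i-1)h$ and $x_{k+i}=x_i+h/4$. For $1\le i\le2k$, define
\[
g_i(x)=\frac{\sqrt h}\pi\sin^2\frac{\pi(x-x_i)}h\,\one_{[x_i,x_i+h]}(x),\qquad
e_i=\sqrt T\,A_T\big((\hat a_*-\hat b_*x)g_i'+\tfrac12x^{2\beta}g_i''\big).
\]
With $Q=A_T\big(x^{2\beta}\sum_i(g_i')^2\big)$, set
\[
\hat\sigma=\frac{\sqrt Q}{|e|},\qquad\hat a=\hat\sigma^2\hat a_*,\qquad\hat b=\hat\sigma^2\hat b_*,
\]
where $\hat\sigma$ is projected onto a compact subinterval of $(0,\infty)$ containing all values of $\sigma$. These estimators use the three averages in \eqref{alt}, the average $Q$, and the averages of $g_i'$, $xg_i'$ and $x^{2\beta}g_i''$. This makes $6k+4\le m$ functions, all chosen in advance and independent of $T$. All but three vanish outside $[r_0/2,2r_0]$.

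\begin{thm}\label{th:upper}
Uniformly over $\Theta$, $T\ge1$ and $m\ge10$,
\[
\hat\sigma-\sigma=O_P(m^{-1/2}),\qquad|\hat a-a|+|\hat b-b|=O_P(m^{-1/2}+T^{-1/2}).
\]
\end{thm}

\begin{proof}
Let $M_i=T^{-1/2}\int_0^Tg_i'(r_t)r_t^\beta\,dW_t$, with quadratic variation $Q_i$, so that $Q=\sum_iQ_i$. Put $o_i=A_T(\one_{[x_i,x_i+h]})$. Since $|g_i'|\le h^{-1/2}$, \eqref{ito} and Lemma~\ref{le:pilot} give
\[
|\sigma e+M|\le C+C\sqrt T\big(|\hat a_*-a_*|+|\hat b_*-b_*|\big)\Big(\sum_io_i^2/h\Big)^{1/2}=O_P(1).
\]
Within each of the families $i\le k$ and $i>k$, the supports of the $g_i$ do not overlap. Hence the variables $M_i^2-Q_i$ of one family are terminal values of orthogonal martingales. By the Burkholder--Davis--Gundy inequality, $\E(M_i^2-Q_i)^2\le C\E Q_i^2\le C\E o_i^2/h^2\le C$. Thus $|M|^2-Q=O_P(\sqrt k)$.

On $[3r_0/4,3r_0/2]$ we have $\sum_i(g_i')^2=1/h$, so $k/Q=O_P(1)$ by Lemma~\ref{le:pilot}. It follows that $\sigma|e|=\sqrt Q+O_P(1)$, and then $\sigma|e|/\sqrt Q=1+O_P(k^{-1/2})$. This proves the first claim. The second follows from it and Lemma~\ref{le:pilot}.
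\end{proof}

\begin{remark}
By Girsanov's theorem, changing $b$ by $\Delta$ gives a Kullback--Leibler divergence of at most $CT\Delta^2$ between the laws of the whole path. So the term $T^{-1/2}$ cannot be improved. If $\Theta$ has nonempty interior, the minimax rate for $(a,b)$ is therefore $m^{-1/2}+T^{-1/2}$, up to the logarithmic factor. To keep the rate $T^{-1/2}$ of \eqref{alt} without knowing $\sigma$, order $T$ averages chosen in advance are sufficient, and order $T/\log^3T$ are necessary.
\end{remark}

\section{Two averages chosen in succession}\label{sec:two}

Put $y(x)=x^{1-\beta}/(1-\beta)$ and $k_h(s)=\max(s,h)^{-2}$. For $N>0$ and $0<h<1$, define
\[
\hat M=\frac1N\log A_T\big(e^{Ny(x)}\big),\qquad\check\sigma^2=\frac{4\log(1/h)}{T\,A_T\big(k_h(\hat M-y(x))\big)} .
\]
The estimator $\check\sigma$ uses two time averages of continuous functions.

\begin{thm}\label{th:two}
For every compact $\Theta\subset(0,\infty)^3$, every $T>0$ and every $\delta>0$, there are $h$ and $N$ such that $\PP(|\check\sigma-\sigma|>\delta)\le\delta$ for all $(a,b,\sigma)\in\Theta$.
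\end{thm}

\begin{proof}
First let $B$ be a standard Brownian motion and $M=\max_{[0,T]}B$. We claim that
\begin{equation}\label{four}
\frac1{\log(1/h)}\int_0^Tk_h(M-B_t)\,dt\to4\qquad\text{a.s.\ as }h\to0 .
\end{equation}
The integral equals $\int_0^\infty k_h(s)L^{M-s}\,ds$, where $M$ is the right end of the support of $L$. Under each $\PP_{z,v}$, Proposition~\ref{pr:rk} represents $L^{M-s}$ for small $s$ as $|B'_s+s\xi|^2$, with a Brownian motion $B'$ in $\R^4$ and a random vector $\xi$. The ergodic theorem for $e^{u/2}B'_{e^{-u}}$ gives $\int_h^1|B'_s|^2s^{-2}ds\sim4\log(1/h)$. All other terms are $O(\log\log(1/h))$, by the law of the iterated logarithm. Now \eqref{mix} with Lebesgue measure $\nu$ proves \eqref{four} for almost every $T$, and Brownian scaling extends it to every $T$.

For a continuous path $Y$, put
\[
\Sigma_h(Y)=\frac1{4\log(1/h)}\int_0^Tk_h\big(\max_{[0,T]}Y-Y_t\big)\,dt,\qquad
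M_N(Y)=\frac1N\log\Big(\frac1T\int_0^Te^{NY_t}dt\Big).
\]
If $Y=y(r_0)+\sigma B$, then almost surely $\Sigma_h(Y)\to\sigma^{-2}$ as $h\to0$, and $M_N(Y)\to\max Y$ as $N\to\infty$. Both limits are uniform for $\sigma$ in a compact subset of $(0,\infty)$.

Now let $Y=y(r)$. This process has constant diffusion coefficient $\sigma$ and a locally bounded drift. By time change and the comparison theorem, $r$ stays on $[0,T]$ in a fixed compact subset of $(0,\infty)$ with probability as close to one as we wish, uniformly over $\Theta$. After the drift is truncated outside that set, the law of $Y$ has a Girsanov density with respect to the law of $y(r_0)+\sigma B$, with uniformly bounded second moment. So both limits hold in probability for $Y=y(r)$, uniformly over $\Theta$.

Finally, $k_h$ is Lipschitz, so $|\check\sigma^{-2}-\Sigma_h(Y)|\le C(h,T)\,|M_N(Y)-\max Y|$. Choose first $h$ small and then $N$ large.
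\end{proof}

\begin{remark}
Take $\delta=1/T$ and substitute $\check\sigma$ for $\sigma$ in \eqref{alt}. For parameters in $\Theta$, the resulting estimators differ from $(\tilde a_T,\tilde b_T)$ by $o_P(T^{-1/2})$ as $T\to\infty$. Thus five averages, taken in two rounds, give the normal limit of \citet[Theorem~2.1]{PR} without knowledge of $\sigma$.
\end{remark}

\end{document}
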